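# Blind Inverse Safety Filtering: With One Spare Input, Two Tasks Generically Determine an Analytic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function (CBF) safety filter reveals something about its constraints whenever it intervenes. We study how much it reveals to an observer who sees only motion, and who does not know the nominal controller, the dynamics, or the filter's cost and gains. We consider any strongly accessible control-affine system in continuous time, with almost any barriers and almost any two nominal controllers. We prove that Lie brackets of the two filtered motions give the number and the joint level sets of the constraints active in both. This holds at every nondegenerate state where those constraints leave one effective input free. If a single analytic constraint is shared, the motions on an arbitrarily small open set determine its entire safe set. Several shared analytic constraints can be separated under conditions on their gains. For first-order barriers of the full state, recovering the level sets requires both the second task and the spare input. For first-order filters with one shared constraint we also give two finite-data results. In the analytic case, $k+2$ snapshots of one generically switched trajectory identify the safe set within a $k$-parameter family. Polynomial barriers with linear rates are recovered with error linear in the noise and the sample spacing.

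## I. Introduction

Robots that cannot exchange messages can still learn about hazards by watching each other. Nguyen, Li, Qu and Tomlin [1] made this precise for agents that use CBF safety filters [2]. They observed that the contraction condition in a CBF helps to identify the constraint, and they located a quadratic obstacle from the optimality conditions of the filter.

Their observer must already know a great deal: the dynamics, the nominal action, the cost, the decay rate, and a $k$-parameter family containing the constraint. Their identifiability condition is $\operatorname{rank}B_s\ge k$, where $B_s$ maps inputs to the constraint-relevant state. It covers at most two parameters for a planar robot. When a formation constraint is also active, their equations are underdetermined. The general question remains: *when does safety-filtered motion, by itself, determine the safe set?*

We answer it without using the stationarity condition of the filter. *While a constraint is active, its barrier obeys one autonomous differential equation, whatever the task.* The barrier is therefore constant along the difference of two closed-loop vector fields, and along all brackets of that difference with the motion. Our main theorem is the converse: generically, nothing else is. The theorem holds for each given plant, however underactuated, although we may not perturb the plant and the filter restricts how the motions can be perturbed.

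This paper makes four contributions, all in continuous time.

1. For every strongly accessible plant and almost all barriers and pairs of tasks, brackets recover the shared active constraints' joint level sets at every regular state with $p<\operatorname{rank}B_s$. Here $p$ is the number of those constraints. High-order CBFs are included. If $B_s$ has full row rank and both tasks have the same active set, the barriers need not be generic (Theorem IV.3).
2. One shared analytic constraint then has a unique safe set, so two effective inputs suffice for infinitely many parameters (Theorem IV.5). For first-order barriers of the full state, the level sets are not determined by one task, or without a spare input (Proposition IV.6).
3. Several shared analytic constraints with linear gains are identified individually. High-order filters need distinct gains. First-order filters need nonresonant rates and boundaries that meet transversally (Theorem V.1).
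4. For first-order filters with one shared constraint, $k+2$ snapshots of a generically switched trajectory suffice for analytic systems and $k$-parameter families. Recovery of polynomial barriers with linear rates is Lipschitz stable (Theorems VI.1 and VI.2).

## II. Related Work

### A. Inferring constraints from behavior

Chou et al. [4] recover constraints from demonstrations with known costs and dynamics. Zhang et al. [5] learn the dynamics and a neural constraint, with a known reward in their main setting. Lindner et al. [6] allow unknown rewards and certify the convex hull of the demonstrations. Kim et al. [7] give an identifiability condition for tabular problems that uses as many tasks as there are state-action pairs. Qadri et al. [8] show that inverse constraint learning recovers a backward reachable tube instead of the failure set. Likewise, what we recover is the set that the filter enforces. Identification from two experiments has a precedent for rewards in [9].

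### B. Learning from safety filters

Robey et al. [10] construct a valid CBF from demonstrations, which need not be the demonstrator's. Grover et al. [11] identify task parameters behind a CBF filter with known constraints. The closest work is [1], which uses one intervention and strong prior knowledge. We use more motion and remove most of that knowledge. We are not aware of an earlier nonparametric identifiability theorem for safety filters with unknown nominal controllers.

### C. Generic controllability

Lobry [12] showed that generic pairs of vector fields are bracket generating. Our pairs are confined to a given plant and to the active constraints. The linear analogue of our theorem combines Heymann's lemma [13] with the absence of zeros in generic nonsquare systems [14]. Hypersurfaces are known to inherit horizontal connectivity in special geometries [15], [16]. Lemma IV.2 is a formal version of the results of Sontag [17] and Coron [18] on nonsingular inputs. We also borrow Tougeron's codimension argument [19], Sontag's parameter count [20], and the classical nonresonance argument for Koopman eigenfunctions (see [21]).

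## III. Problem Formulation

Consider an agent or team with dynamics

$$\dot x=f(x)+g(x)u,\qquad x\in X,\quad u\in\mathbb R^m,\tag{1}$$

where $X\subset\mathbb R^n$ is open. Functions are $C^\infty$ unless stated otherwise. Differentials are row vectors, $L_V$ is the Lie derivative, and $[U,V]=DV\,U-DU\,V$.

**Assumption III.1 (Strong Accessibility).** The smallest space of vector fields that contains the columns $g_1,\dots,g_m$ and is closed under brackets with $f,g_1,\dots,g_m$ spans $\mathbb R^n$ at every state.

### A. Nonparametric Constraints

As in [1], the constraint-relevant state is $s=Px\in\mathbb R^d$, with $P$ linear and onto. Functions of $s$ are also regarded as functions of $x$. Let $r\ge1$ satisfy $L_gL_f^as=0$ for $a<r-1$, and put $B_s=L_gL_f^{r-1}s$. The choice $s=x$, $r=1$, $B_s=g$ is always available.

The agent has barriers $h_1,\dots,h_M:\mathbb R^d\to\mathbb R$ and gain functions $\alpha_i:\mathbb R^r\to\mathbb R$. Write $z_i=(h_i,L_fh_i,\dots,L_f^{r-1}h_i)$. Given a nominal controller $\kappa$ and a weight $W(x)\succ0$, the safety filter solves

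$$\begin{aligned}\min_u\quad&\tfrac12\|u-\kappa(x)\|_{W(x)}^2\\ \text{s.t.}\quad&c_i(x,u):=L_f^rh_i+dh_i\,B_su+\alpha_i(z_i)\ge0,\qquad i=1,\dots,M.\end{aligned}\tag{2}$$

For $r=1$ the constraint is $\dot h_i\ge-\alpha_i(h_i)$. For $r\ge2$ it includes high-order CBFs [3].

**Running Example.** A team carries a piece of furniture in rigid formation, a variant of the task in [1]. Model its planar pose $s\in\mathbb R^3$ as a double integrator. Then $n=6$, $r=2$ and $\operatorname{rank}B_s=3$. Each obstacle contributes a barrier $h_i(s)$ of unknown shape.

### B. Blind Constraint Inference Problem

A *task* is a nominal controller. Two tasks $\kappa_1,\kappa_2$ give filter outputs $u_j(x)$, active sets $I_j(x)$, and motions $F_j=f+gu_j$. The *shared* constraints are $I=I_1\cap I_2$, and $p=|I|$. We write $h_I,z_I$ for the stacked functions.

**Definition III.2.** A state is *regular* if, for $j=1,2$:

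1. problem (2) is feasible, the rows $dh_iB_s$ with $i\in I_j$ are independent, and their multipliers are positive;
2. $PF_j\ne0$, and $dh_i\,PF_j\ne0$ for $i\in I_j$.

For $r=1$ and class-$\mathcal K$ gains, the last requirement holds whenever $h_i>0$. Regularity is an open condition. Near a regular state the active sets are constant, and $u_j$ is the $W$-orthogonal projection of $\kappa_j$ onto $\{u:c_i=0,\ i\in I_j\}$. In particular, $F_j$ is smooth there.

**Definition III.3.** A property holds for *almost all* choices of certain functions if, from any initial choice and for any $\varepsilon>0$, it holds with probability one after an independent series $\varepsilon\sum_\beta a_\beta y^\beta/\beta!$ is added to each scalar component. Here $y$ is the argument of the function, and the $a_\beta$ are independent and uniform on $[-1,1]$.

This is a form of prevalence [22]. The perturbations are entire, so they preserve analyticity.

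**Blind Constraint Inference Problem.** Given $P$, $r$, and the motions $F_1,F_2$ near a regular state, find the shared constraints. None of $f,g,W,\kappa_j,\alpha_i,M,I_j$ is known.

## IV. Inverting Safety Filters from Two Tasks

We first derive linear conditions that the barrier gradients must satisfy. We then show that these conditions are generically complete, and deduce uniqueness of the safe set.

### A. Bracket Conditions

From the two motions, the observer can form

$$Y_0=F_2-F_1,\qquad Y_{l+1}=[F_1,Y_l],\qquad \mathcal R(x)=\operatorname{span}\{Y_l(x):l\ge0\}.$$

For a shared constraint, both tasks give

$$L_{F_j}z_i=Z_i(z_i),\qquad Z_i(y_0,\dots,y_{r-1})=(y_1,\dots,y_{r-1},-\alpha_i(y)).\tag{3}$$

Thus $L_{Y_0}z_i=0$. If $L_{Y_l}z_i=0$, then $L_{Y_{l+1}}z_i=-L_{Y_l}Z_i(z_i)=0$. Hence

$$\mathcal R\subset\ker dz_I,\qquad P\mathcal R\subset\ker dh_I.\tag{4}$$

Call a regular state *informative* if $P\mathcal R=\ker dh_I$ there. By (4), informative states form an open set. On that set the motions determine $p$ and the tangent spaces of the level sets of $h_I$.

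We need two lemmas about the plant. A *formal trajectory* is a pair of formal power series $(x(t),u(t))$ solving (1). Along it, put

$$A=Df+\textstyle\sum_a u_aDg_a,\qquad G_0=g,\qquad G_{b+1}=AG_b-\dot G_b .$$

**Lemma IV.1 (Relative Degree).** *The following hold along any formal trajectory.*

*(i) For any function $y(s)$, the product $d(L_f^ay)\,G_b$ is $0$ if $a+b<r-1$ and is $dy\,B_s$ if $a+b=r-1$.*

*(ii) If row series $e,\sigma$ satisfy $eg=0$ and $\dot e+eA=\sigma P$, then $eG_b=0$ for $b<r$, and $eG_r=\sigma B_s$.*

*(iii) Let $x(0)$ be regular and put $\omega_a=d(L_f^ah_I)$. If $\sigma_0P-\sum_{a<r}\mu_a\omega_a$ annihilates $G_0,\dots,G_{r-1}$ at $t=0$, then $\mu_a=0$ for $a\ge1$ and $(\sigma_0-\mu_0\,dh_I)B_s=0$. Consequently $dz_I$ has rank $rp$ and $P\ker dz_I=\ker dh_I$.*

*Proof.* Let $C_a=d(L_f^ay)$. For $a<r-1$ we have $\dot C_a+C_aA=C_{a+1}$, so

$$C_aG_{b+1}=C_{a+1}G_b-\tfrac{d}{dt}(C_aG_b).$$

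Part (i) holds for $b=0$ by the chain rule and follows by induction on $b$. In particular, $PG_b=0$ for $b<r-1$ and $PG_{r-1}=B_s$. Part (ii) now follows from $\frac d{dt}(eG_b)=\sigma PG_b-eG_{b+1}$.

For (iii), multiply by $G_0,\dots,G_{r-1}$ in turn and use the independence of the rows of $dh_IB_s$. Taking $\sigma_0=0$ gives the rank of $dz_I$. If $\sigma_0$ annihilates $P\ker dz_I$, then $\sigma_0P=\sum\mu_a\omega_a=\mu_0\,dh_IP$, so $\sigma_0=\mu_0\,dh_I$. ∎

**Lemma IV.2 (Nonsingular Inputs).** *Fix $x_0$, a formal input $u$, an integer $K\ge1$ and a covector $\zeta_0$. Suppose that, for every input $\tilde u=u+O(t^K)$, the solution of $\dot\zeta+\zeta A=0$, $\zeta(0)=\zeta_0$ along the resulting trajectory from $x_0$ satisfies $\zeta g=0$. Under Assumption III.1, $\zeta_0=0$.*

*Proof.* The pair $q=(x,\zeta)$ solves $\dot q=\hat f+\sum_a\tilde u_a\hat g_a$, where $\hat U=(U,-\zeta DU)$. The functions $H_V=\zeta V(x)$ satisfy $L_{\hat U}H_V=H_{[U,V]}$. Let $\mathcal V$ be the space of fields $V$ with $H_V(q(t))=0$ for all such $\tilde u$. It contains every $g_a$.

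Take $V\in\mathcal V$, fix $\tilde u$, and let $\Phi$ be the fundamental matrix of the linearization along $q$. For $L\ge K$, differentiate the identity $H_V=0$ for the input $\tilde u+\epsilon t^Le_a$ at $\epsilon=0$. This gives

$$\int_0^t\Gamma(t,w)\,w^L\,dw=0,\qquad \Gamma(t,w)=dH_V(q(t))\,\Phi(t)\Phi(w)^{-1}\hat g_a(q(w)).$$

Write $\Gamma=\sum\Gamma_{bc}t^bw^c$. Then $\sum_{b+c=D}\Gamma_{bc}/(c+L+1)=0$ for all $D$ and all $L\ge K$. As functions of $L$, the summands have distinct poles, so $\Gamma=0$.

Setting $w=t$ shows that $[g_a,V]\in\mathcal V$. Differentiating $H_V=0$ in time then shows that $[f,V]\in\mathcal V$. By Assumption III.1, $\zeta_0$ annihilates $\mathbb R^n$. ∎

### B. Completeness of the Bracket Conditions

**Theorem IV.3 (Two Tasks Suffice).** *Fix the plant, the weight $W$ and the gains $\alpha_i$.*

*(a) Under Assumption III.1, for almost all $(h_1,\dots,h_M,\kappa_1,\kappa_2)$, every regular state with $p<\operatorname{rank}B_s(x)$ satisfies*

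$$\mathcal R(x)=\ker dz_I(x).\tag{5}$$

*In particular, $\dim\mathcal R(x)=n-rp$ and the state is informative.*

*(b) For all barriers, every $\kappa_1$, and almost all $\kappa_2$, every regular state with $\operatorname{rank}B_s(x)=d$ and $I_2\subset I_1$ is informative.*

*Proof.* Steps 0–4 take place at one regular state $x_0$ with $p<\operatorname{rank}B_s(x_0)$. Put $s_0=Px_0$, and replace the data $(h,\kappa_1,\kappa_2)$ by their Taylor series. For $N\ge r$, an *$N$-variation* is a tuple of formal series that agrees with the data through order $N$. It has the same active sets, and the projection formula defines its motions as formal series. The core of the proof is the following.

> **Claim.** If $\lambda_0$ annihilates $\mathcal R(x_0)$ for every $N$-variation, then $\lambda_0$ lies in the row span of $dz_I(x_0)$.

Consider any $N$-variation. Let $(x(t),u(t))$ be the formal trajectory of its first task from $x_0$. Evaluate $\xi=dh_I$ and $\omega_a=d(L_f^ah_I)$ along it. Define $\mathcal D\lambda=\dot\lambda+\lambda DF_1$, which equals $\dot\lambda+\lambda A$ when $\lambda g=0$. Let $\lambda$ solve $\mathcal D\lambda=0$, $\lambda(0)=\lambda_0$. Since $\frac d{dt}(\lambda Y_l)=\lambda Y_{l+1}$, the hypothesis says

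$$\lambda(t)\,Y_0(x(t))=0.\tag{6}$$

Choose an affine function $\tau(s)$ with $\tau(s_0)=0$ and $d\tau\,PF_j(x_0)\ne0$ for $j=1,2$. Along the trajectory, every series in $t$ is a series in $\tau$ of the same order. Throughout, $K$ denotes an integer larger than $N+r$.

*Step 0: Steering the first task.* Let $(\tilde x,\tilde u)$ be a formal trajectory from $x_0$ with $\tilde u=u+O(t^K)$. Let $\tilde h=h+O(|s-s_0|^K)$ be barriers whose constraints in $I_1$ are tight along it. We show that some $N$-variation with barriers $\tilde h$ has $(\tilde x,\tilde u)$ as the trajectory of its first task.

Let $v(t)$ be the filter output at $\tilde x(t)$ for $\tilde h$ and $\kappa_1$. Then $\tilde u-v$ is $O(t^{K-r})$ and lies in $\ker(d\tilde h_{I_1}B_s)$. Add to $\kappa_1$ the series in $\tau$ that equals $\tilde u-v$ along $\tilde x$. The projection moves by exactly this amount, as required.

We will use that tightness of constraint $i$ along a trajectory depends only on the series $h_i(s(t))$.

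*Step 1: Varying the second task.* We make two kinds of change that leave $F_1$, and hence $x(t)$ and $\lambda(t)$, unchanged. By (6), $\lambda g$ annihilates the resulting change of $u_2$.

First, add $\tau^Kv$ to $\kappa_2$, with $v\in\mathbb R^m$. This changes $u_2$ by $\tau^K\Pi v$, where $\Pi$ is the $W$-orthogonal projection onto $\ker(dh_{I_2}B_s)$. So $\lambda g\Pi=0$.

Second, for $i\in I_2\setminus I_1$, add $\tau^K$ to $h_i$. At the old output $u_2$, constraint $i$ now has the value

$$\frac{K!}{(K-r)!}\,(L_{F_2}\tau)^r\,\tau^{K-r}+O(\tau^{K-r+1}),$$

which has order exactly $K-r$ along $x(t)$. The coefficients of the constraint change by $O(t^{K-r})$, so $u_2$ changes by $t^{K-r}v_i$ for some power series $v_i$. All constraints in $I_2$ are tight at the new output. Therefore $dh_iB_sv_i\ne0$ at $t=0$, while $dh_{i'}B_sv_i=0$ for the other $i'\in I_2$. Also $\lambda gv_i=0$.

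The columns of $\Pi$ and the $v_i$ lie in $\ker(\xi B_s)$. At $t=0$ they span a space of dimension $(m-|I_2|)+(|I_2|-p)=m-p$. They therefore generate this kernel over the power series, and

$$\lambda g=\mu\,\xi B_s$$

for a unique row series $\mu$.

By (3), $\mathcal D\omega_a=\omega_{a+1}$ for $a<r-1$, and $\mathcal D\omega_{r-1}$ is a combination of the $\omega_a$. Thus $\zeta=\lambda-\mu\omega_{r-1}$ satisfies $\zeta g=0$ and $\mathcal D\zeta=\sum_a\nu_a\omega_a$. For $a=r-1,\dots,1$ in turn, subtract $\nu_a\omega_{a-1}$ from $\zeta$, using the current coefficient $\nu_a$. This removes the term in $\omega_a$ and preserves $\zeta g=0$. We arrive at

$$\zeta-\lambda\in\operatorname{span}\{\omega_0,\dots,\omega_{r-1}\},\qquad\zeta g=0,\qquad\dot\zeta+\zeta A=\nu\,\xi P.\tag{7}$$

The value $\zeta(0)$ depends only on $\lambda_0$ and a bounded number of Taylor coefficients of the data. Increasing $N$ preserves the hypothesis of the Claim. We may therefore assume that $\zeta(0)=\zeta_0$ is the same for all $N$-variations.

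*Step 2: Tilting a barrier.* We show that $\nu=0$ for every $N$-variation. This is where the spare input is used. Suppose that $\nu_i\ne0$ for some $i\in I$.

Since $p<\operatorname{rank}B_s(x_0)$, the range of $B_s(x_0)$ contains a vector $w\ne0$ with $\xi(0)w=0$. Regularity gives $\xi_i(0)\dot s(0)\ne0$, so $w$ is not parallel to $\dot s(0)$. Choose a covector $\rho$ with $\rho\dot s(0)=0$ and $\rho w=1$. Then

$$\text{the rows of }\xi B_s\text{ and the row }\rho B_s\text{ are independent at }t=0.\tag{8}$$

Subtract a series $O(\tau^2)$ from $\rho(s-s_0)$ to obtain a formal function $\psi$ that vanishes along $s(t)$ and has $d\psi(s_0)=\rho$.

Add $\tau^K\psi$ to $h_i$. This leaves $h_i(s(t))$ unchanged. Step 0 gives an $N$-variation with the same trajectory and the same $A$, but with $\tilde\xi_i=\xi_i+\tau^Kd\psi$. Subtracting the two instances of (7), we find that $e=\tilde\zeta-\zeta$ satisfies

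$$e(0)=0,\qquad eg=0,\qquad\dot e+eA=\sigma P,\qquad\sigma=(\tilde\nu-\nu)\tilde\xi+\nu_i\tau^Kd\psi .$$

Let $J$ be the order in $t$ of the nonzero row $(\tilde\nu-\nu,\ \nu_i\tau^K)$. The differential equation gives $e=O(t^{J+1})$. By (8), $\sigma B_s$ has order exactly $J$. This contradicts the identity $eG_r=\sigma B_s$ of Lemma IV.1(ii).

*Step 3: Varying the trajectory.* Let $\tilde u=u+O(t^K)$ be arbitrary, with trajectory $\tilde x$. For each $i\in I_1$, add to $h_i$ the series in $\tau$ that equals $h_i(s(t))-h_i(\tilde s(t))=O(t^{K+1})$ along $\tilde s$. Then $\tilde h_i(\tilde s(t))=h_i(s(t))$, so these constraints are tight along $(\tilde x,\tilde u)$.

By Step 0, this trajectory belongs to an $N$-variation. By (7) and Step 2, the solution of $\dot\zeta+\zeta A=0$, $\zeta(0)=\zeta_0$ along it annihilates $g$. Lemma IV.2 gives $\zeta_0=0$. The first relation in (7) now proves the Claim.

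*Step 4: Attaining the rank.* Among all $N$-variations, choose one that maximizes $\dim\mathcal R(x_0)$. Finitely many brackets span this space, and they depend only on coefficients up to some order $N'\ge N$. By maximality, every $N'$-variation of the maximizer has the same $\mathcal R(x_0)$. Applying the Claim to each covector that annihilates this space gives (5). Thus every finite jet of regular data with $p<\operatorname{rank}B_s$ has an extension satisfying (5).

*Step 5: All states at once.* We use two standard facts.

- A real algebraic set has finitely many irreducible components. The product of an irreducible set with $\mathbb R^e$ is irreducible. A proper algebraic subset of an irreducible set has smaller dimension [23, §2.8].
- For a semialgebraic set of pairs $(y,q)$, the set of $y$ whose fiber has a given dimension is semialgebraic. The set of pairs is a finite union of pieces $\{(y,\chi(y,w)):y\in C,\ w\in(0,1)^e\}$. Here $C$ is a $C^1$ submanifold, $\chi$ is $C^1$, and $e$ is at most the dimension of the fibers over $C$ [24, Chs. 4 and 7].

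Fix $I_1,I_2$. Let $b$ consist of $x$ and the $E$ Taylor coefficients of the data at $x$ of order at most $r$. Regularity with these active sets and $p<\operatorname{rank}B_s$ is an open condition on $b$. Let $q\in\mathbb R^{E_N}$ collect the coefficients of orders $r+1,\dots,N$.

The vectors $Y_0(x),\dots,Y_{N-r}(x)$ are polynomial in $q$, with degrees bounded in terms of $N$ and coefficients smooth in $b$. Let $V_N(b)$ be the algebraic set of $q$ for which they span fewer than $n-rp$ dimensions. For $N'>N$ we have $V_{N'}(b)\subset V_N(b)\times\mathbb R^{E_{N'}-E_N}$. By Step 4, for large $N'$ the left side contains no irreducible component of the right side. So the codimension strictly increases unless the set is already empty. For each $b$ there is therefore an $N$ with $\operatorname{codim}V_N(b)>n$, where the empty set has infinite codimension.

Fix $N$, and let

$$\Sigma_N=\{(b,q):q\in V_N(b),\ \operatorname{codim}V_N(b)>n\}.$$

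Apply the second fact with $y$ the coefficient vector of the minors defining $V_N(b)$, which is smooth in $b$. It shows that $\Sigma_N$ is a finite union of locally Lipschitz images of subsets of $\mathbb R^{n+E+e}$, with $e<E_N-n$. So $\Sigma_N$ has Hausdorff dimension less than $E+E_N$.

In Definition III.3, condition on the coefficients of degree greater than $N$. The remaining random polynomial has a density on $\mathbb R^{E+E_N}$. It is a smooth function of $x$ and the $N$-jet of the perturbed data at $x$. Hence the polynomials for which some state produces a point of $\Sigma_N$ form a null set. A failure of (5) produces such a point for some $N$. Taking the union over $N,I_1,I_2$ proves (5). Lemma IV.1(iii) gives the rest of (a).

*Step 6: Part (b).* Now vary only $\kappa_2$. Suppose that $\lambda_0=\sigma_0P$ annihilates $\mathcal R(x_0)$ for all such $N$-variations. Since $I_2\setminus I_1$ is empty, Step 1 still gives (7). By Lemma IV.1(ii), $\zeta(0)$ annihilates $G_0,\dots,G_{r-1}$. By Lemma IV.1(iii) and $\operatorname{rank}B_s=d$, the covector $\sigma_0$ lies in the row span of $dh_I$. Steps 4 and 5 then apply to the vectors $PY_l$, with target dimension $d-p$ and with only the coefficients of $\kappa_2$ as variables. ∎

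### C. Closed-Form Solution

For $r=p=1$, write $(h,\alpha)$ for the shared constraint. Define its *clock* $\varphi=\int^hdy/\alpha(y)$, so that $L_{F_j}\varphi=-1$. For a linear rate $\alpha(y)=\gamma y$, it is $\gamma^{-1}\log h$.

**Corollary IV.4 (Closed-Form Solution).** *Let (5) hold on a connected open set of regular states. Then $Y_0,\dots,Y_{n-rp-1}$ form a basis of $\mathcal R$ on a dense open subset. If $r=p=1$, then on that subset*

$$d\varphi\,Pv=-\frac{\det[Y_0,\dots,Y_{n-2},v]}{\det[Y_0,\dots,Y_{n-2},F_1]},\qquad v\in\mathbb R^n.\tag{9}$$

*Proof.* Given a nonempty open subset, let $l$ be least such that $Y_0,\dots,Y_l$ are dependent throughout it. On a smaller open set, $Y_0,\dots,Y_{l-1}$ are independent and $Y_l$ is a smooth combination of them. Bracketing with $F_1$ shows that all later brackets are too, so $l=n-rp$. Both sides of (9) vanish on $\mathcal R$ and equal $-1$ at $v=F_1$. ∎

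### D. Identifiability and Uniqueness

Call a pair $(h,\alpha)$ *admissible* if both functions are real analytic, $dh\ne0$ on $\{h=0\}$, and $a(y):=\alpha(y,0,\dots,0)$ vanishes exactly at $y=0$. The last condition holds for CBFs of any order built from extended class-$\mathcal K$ functions.

A candidate $(\hat h,\hat\alpha)$ *fits near $x_0$* if $\hat h(s_0)>0$ and

$$L_{F_j}^r\hat h+\hat\alpha(\hat h,L_{F_j}\hat h,\dots,L_{F_j}^{r-1}\hat h)=0\quad\text{near }x_0,\qquad j=1,2.\tag{10}$$

This says only that the candidate is tight along both motions. It must hold in any explanation in which the candidate is a shared constraint, whatever the costs, tasks and other constraints are. The proof of (4) shows that $d\hat h$ then annihilates $P\mathcal R$.

**Theorem IV.5 (Global Uniqueness of the Safe Set).** *Let $x_0$ be informative.*

*(a) If $p=0$, no admissible pair fits near $x_0$.*

*(b) Let $p=1$, and let the shared constraint $(h,\alpha)$ be admissible with $h(s_0)>0$. Then every admissible pair that fits near $x_0$ has $\{\hat h\ge0\}=\{h\ge0\}$ in all of $\mathbb R^d$.*

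*Proof.* If $p=0$, then $\hat h$ is a positive constant near $s_0$. Equation (10) gives $\hat a(\hat h)=0$, a contradiction.

If $p=1$, then $d\hat h$ vanishes on $\ker dh$ near $s_0$, so $\hat h=H(h)$ there. Substitute this and (3) into (10). The result is an identity in $z=(y,\dot y,\dots,y^{(r-1)})$. It holds on an open set, because $dz$ has rank $r$. For fixed $y$ it is analytic in the other $r-1$ variables, so it also holds when they vanish. There it reads $\hat a(H(y))=H'(y)a(y)$. Hence

$$\hat a(\hat h)\,dh=a(h)\,d\hat h\tag{11}$$

near $s_0$, and by analyticity on all of $\mathbb R^d$.

At a zero of $h$ we have $a(h)=0$ and $dh\ne0$, so (11) forces $\hat h=0$. The converse is symmetric. The two functions thus have the same zeros, and both have nonzero differentials there. Their ratio extends to a continuous function without zeros. It is positive at $s_0$, hence everywhere. ∎

Part (a) excludes false detections, called ghosts in [1], when the data are exact. The next result shows why the second task and the spare input are needed in Theorem IV.3.

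**Proposition IV.6 (Necessity).** *Let $s=x$ and $r=1$, and let $x_0$ be regular with $1\le|I_1|<n$. Near $x_0$, the barriers $h_{I_1}$ can be replaced by smooth barriers with $\ker d\hat h_{I_1}(x_0)\ne\ker dh_{I_1}(x_0)$ so that:*

*(a) some nominal controller reproduces $F_1$, with the same active set;*

*(b) if $p=m$, the original tasks reproduce both $F_1$ and $F_2$.*

*Proof.* By regularity, the covectors in the row span of $dh_{I_1}(x_0)$ that annihilate $F_1(x_0)$ form a space of dimension $|I_1|-1<n-1$. So some covector $\eta$ outside that span annihilates $F_1(x_0)$.

On a hypersurface through $x_0$ transversal to $F_1$, add $\epsilon\eta(x-x_0)$ to one active barrier $h_i$. Extend the result by solving $L_{F_1}\hat h_i=-\alpha_i(\hat h_i)$. Then $d\hat h_i(x_0)=dh_i(x_0)+\epsilon\eta$, and the constraints in $I_1$ remain tight at $u_1$. For small $\epsilon\neq0$ their rows remain independent.

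For (a), the nominal controller $u_1-W^{-1}(d\hat h_{I_1}g)^\top\mathbf 1$ makes $u_1$ optimal with unit multipliers. For (b), the $m$ tight constraints determine $u_1=u_2$. The stationarity equations remain solvable, and their multipliers remain positive by continuity. ∎

The ambiguity can also be global. For $\ddot y=u$, the barrier $\dot y+y$ with rate $2$ and the barrier $\dot y+2y$ with rate $1$ define the same filter but different safe sets. Adding a second, independent double integrator shows that the barriers in Theorem IV.3(a) cannot be arbitrary.

## V. Inverting Safety Filters with Multiple Active Constraints

Theorem IV.3(a) already allows constraints that are active in only one task. When several are shared, it recovers their joint level sets. This need not separate them: if $h_1$ and $h_2$ have the same linear gains, then $h_1+\epsilon h_2$ also satisfies (10). Suitably different gains remove this ambiguity.

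**Theorem V.1 (Separating Shared Constraints).** *Let $x_0$ be informative with $p\ge1$. For $i\in I$, let $h_i$ be analytic and $\alpha_i$ linear. Suppose that either*

*(a) $r\ge2$ and the $\alpha_i$ are pairwise distinct; or*

*(b) $r=1$ and $\alpha_i(y)=\gamma_iy$ with $\gamma_i>0$, no $\gamma_i$ is a nonnegative integer combination of the others, and the $h_i$ have a common zero $s_*\in\mathbb R^d$ at which their differentials are independent.*

*Then every admissible pair with linear $\hat\alpha$ that fits near $x_0$ equals $(ch_i,\alpha_i)$ for some $i\in I$ and $c\ne0$.*

The point $s_*$ need not be observed.

*Proof.* Since $d\hat h$ annihilates $\ker dh_I$, we have $\hat h=H(h_I)$ near $s_0$.

(a) Because $dz_I$ has rank $rp$, equation (10) is an identity on an open set of values $(y,\dot y,\dots,y^{(r-1)})$, with $y=h_I$. For fixed $y$ it is polynomial in the derivatives. Give $y^{(a)}$ weight $a$. The gains are linear, so the part of weight $r$ is $(H\circ y)^{(r)}-dH\,y^{(r)}$, and it must vanish. Its terms that are products of one entry of $\dot y$ and one of $y^{(r-1)}$ add up to a positive multiple of $d^2H(\dot y,y^{(r-1)})$. Hence $H=c_0+\sum_ic_iy_i$ is affine.

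The identity now reads $\hat a(c_0)+\sum_ic_i(\hat\alpha-\alpha_i)(z_i)=0$. So $c_0=0$, and $\alpha_i=\hat\alpha$ whenever $c_i\ne0$. Since the gains are distinct and $\hat h(s_0)>0$, exactly one $c_i$ is nonzero. Analyticity extends $\hat h=c_ih_i$ to $\mathbb R^d$.

(b) Write $\hat\alpha(y)=\hat\gamma y$, where $\hat\gamma\ne0$. Near $s_0$ we have $d\hat h=\sum_i\partial_iH\,dh_i$. Applying this to $PF_1$ gives $\hat\gamma\hat h=\sum_i\partial_iH\,\gamma_ih_i$. The matrix with rows $(dh_i,\gamma_ih_i)$ and $(d\hat h,\hat\gamma\hat h)$ thus has rank at most $p$ near $s_0$. By analyticity, this holds everywhere.

Near $s_*$, take the $h_i$ as part of an analytic coordinate system. The rank condition gives $\hat h=H_*(h_I)$ with

$$\textstyle\sum_i\gamma_iy_i\,\partial_iH_*=\hat\gamma H_* .$$

Only monomials $y^\beta$ with $\sum_i\beta_i\gamma_i=\hat\gamma$ can occur in $H_*$. In particular $\hat h(s_*)=0$, so admissibility forces a linear monomial $y_i$. Then $\hat\gamma=\gamma_i$, and the condition on the rates excludes all other monomials. Thus $\hat h=ch_i$ near $s_*$, and hence everywhere. ∎

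**Running Example.** Suppose the carrying team meets two analytic obstacles at once, and uses different linear gains for them. For almost every second task, Theorems IV.3(b) and V.1(a) identify both barriers up to scale. It suffices to see the motions near one regular state where exactly these two constraints are active in each task.

**Remark V.2.** Using only tightness also resolves the underdetermined discrete-time case of [1], given several steps. Let $h=\|s-\theta\|_Q^2-\varrho^2$, with $Q,\varrho,\gamma$ known. Put $\Delta_t=s_{t+1}-s_t$ and $o_t=s_t+\Delta_t/\gamma$. Completing the square in $h(s_{t+1})=(1-\gamma)h(s_t)$ gives

$$\|\theta-o_t\|_Q^2=\varrho^2+(1-\gamma)\gamma^{-2}\|\Delta_t\|_Q^2 .$$

For $d+1$ active steps with affinely independent $o_t$, the differences of these equations form a nonsingular linear system for $\theta$. Neither the nominal action nor the formation multiplier appears.

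## VI. Online Inference and Safety

We now replace exact knowledge of the motions by finite data. Throughout this section $r=p=1$ and $x_0$ is informative. The shared constraint $(h,\alpha)$ is admissible, with $h(s_0)>0$.

### A. Inference from One Trajectory

Let the agent start at $x_0$ and alternate between its two tasks for $k+1$ blocks of $2n$ runs each. The observer records only the times $T_j$ and values $s_j=s(T_j)$, for $j=0,\dots,k+1$, at the start and at the end of each block.

Let $(h_\theta,\alpha_\theta)$ be a jointly analytic family of admissible pairs, with $\theta$ in an open subset of $\mathbb R^k$. Call $\theta$ *consistent* if some positive solution of $\dot y=-\alpha_\theta(y)$ has $y(T_j)=h_\theta(s_j)$ for all $j$.

**Theorem VI.1 (Finitely Many Snapshots).** *Let $F_1,F_2$ be analytic near $x_0$. For all small $\delta>0$ and Lebesgue-almost all run durations in $(0,\delta)$, every consistent $\theta$ has $\{h_\theta\ge0\}=\{h\ge0\}$.*

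*Proof.* Choose $\delta$ so that all concatenations of $2n(k+1)$ runs with durations in $(-\delta,\delta)$ stay in a ball of informative states on which $h>0$. On this ball, $P\mathcal R$ and $PF_1$ span $\mathbb R^d$.

Fix the start of a block. Let $\mathcal E_L$ map $L$ alternating durations to the endpoint, and let $\rho_L$ be its maximal rank. Either $\rho_{2n}=n$, or $\rho_{L+2}=\rho_L$ for some even $L<2n$. In the second case, take $t$ at which $\mathcal E_L$ has rank $\rho_L$. By the constant rank theorem, $\mathcal E_L$ near $t$ and $\mathcal E_{L+2}$ near $(t,0,0)$ have the same local image. Both motions are tangent to this submanifold, so its tangent space contains $\mathcal R$ and $F_1$. In either case, $P\mathcal E_{2n}$ has rank $d$ somewhere.

Choosing the blocks successively shows that the map from all durations to $(s_1,\dots,s_{k+1})$ is a submersion somewhere. It is analytic, so it is a submersion almost everywhere, and preimages of null sets are null.

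Let $\varphi_\theta=\int_1^{h_\theta}dy/\alpha_\theta(y)$, and define

$$\Psi(\theta,s)=(\varphi_\theta-\varphi)(s)-(\varphi_\theta-\varphi)(s_0)$$

where $h(s)$, $h_\theta(s)$ and $h_\theta(s_0)$ are positive. Consistency gives $\Psi(\theta,s_j)=0$. If $\Psi(\theta,\cdot)$ vanishes on an open set, then (11) holds there, and the safe sets agree as in Theorem IV.5.

So for a consistent $\theta$ with the wrong safe set, each $s_j$ is a zero of finite order. There are then multi-indices $\beta_j$ with

$$\partial_s^{\beta_j}\Psi(\theta,s_j)=0,\qquad\nabla_s\partial_s^{\beta_j}\Psi(\theta,s_j)\ne0,\qquad j=1,\dots,k+1.$$

For fixed multi-indices, these conditions define a submanifold of dimension $k+(k+1)(d-1)=d(k+1)-1$. Its projection to $(s_1,\dots,s_{k+1})$ is null. There are countably many choices of multi-indices. ∎

### B. Noisy Samples and a Safety Guarantee

Formula (9) differentiates the motions, but stable recovery does not need derivatives of the data. Let $\mathcal K$ be a closed ball of informative states centered at $x_0$, on which $h>0$.

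**Theorem VI.2 (Stability and Safety).**

*(a) There are $T<\infty$ and a neighborhood $\mathcal B$ of $s_0$ such that every $C^1$ function $\hat\varphi(s)$ with $\hat\varphi(s_0)=\varphi(s_0)$ satisfies*

$$\sup_{\mathcal B}|\hat\varphi-\varphi|\le T\max_{j=1,2}\ \sup_{\mathcal K}|L_{F_j}\hat\varphi+1| .$$

*(b) Let $\mathcal H$ be a compact set of admissible pairs $(\hat h,\hat\gamma)$, each consisting of a polynomial of degree at most $D$ with $\hat h(s_0)=1$ and a linear rate $\hat\gamma>0$. Suppose that the true pair $(h,\gamma)$ lies in $\mathcal H$ and that $h$ has a zero. For each task, take a finite $\delta$-dense set of states $x_l\in\mathcal K$, and measurements $v_l$ of $\dot s$ there with error at most $\eta$. Let $(\hat h,\hat\gamma)\in\mathcal H$ minimize*

$$\max_l\,\bigl|d\hat h(Px_l)\,v_l+\hat\gamma\,\hat h(Px_l)\bigr|$$

*over the samples of both tasks. Then, for each bounded workspace $\mathcal W\subset\mathbb R^d$,*

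$$|\hat\gamma-\gamma|+\sup_{\mathcal W}|\hat h-h|\le\epsilon:=C(\delta+\eta),$$

*where $C$ does not depend on $\delta$, $\eta$ or the samples. In particular, within $\mathcal W$,*

$$\{h\ge2\epsilon\}\subset\{\hat h\ge\epsilon\}\subset\{h\ge0\}.$$

*Proof.* (a) For small $t$, let $V_t$ be the pullback of $F_2$ by the time-$t$ flow of $F_1$. The span of the vectors $V_t(x_0)$ contains their derivatives in $t$. Together with $F_1(x_0)$, they therefore span a space containing $\mathcal R(x_0)$. So $d$ of the fields $F_1,V_t$ project at $x_0$ to a basis of $\mathbb R^d$.

Compose their flows and apply the inverse function theorem. Every $s$ near $s_0$ is then the projection of the endpoint of a path in $\mathcal K$ that starts at $x_0$ and follows $\pm F_1,\pm F_2$ for total time at most $T$. Along this path, the derivative of $\hat\varphi-\varphi$ is $\pm(L_{F_j}\hat\varphi+1)$. Integration gives the bound.

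(b) Consider the quadratic map

$$\mathcal Q(\hat h,\hat\gamma)=(L_{F_j}\hat h+\hat\gamma\hat h)_{j=1,2}\in C(\mathcal K)^2$$

on the finite-dimensional affine space defined by $\deg\hat h\le D$ and $\hat h(s_0)=1$. By Theorem V.1(b) with $p=1$, its only zero in $\mathcal H$ is $(h,\gamma)$.

Its derivative there is injective. Indeed, let $(q,c)$ lie in the kernel, so that $q(s_0)=0$ and $L_{F_j}q+\gamma q+ch=0$. Both motions annihilate $q/h-(c/\gamma)\log h$, and so do their brackets. This function is therefore constant near $s_0$. Hence $d(q/h)=(c/\gamma)\,dh/h$ as rational forms. Restrict this identity to a line that crosses $\{h=0\}$ transversally. At the crossing, the left side has residue $0$ and the right side has residue $c/\gamma$. So $c=0$. Then $q$ is a multiple of $h$, and $q(s_0)=0$ gives $q=0$.

Injectivity and compactness show that the distance from any pair in $\mathcal H$ to $(h,\gamma)$ is at most a constant times its $\|\mathcal Q\|$. The true pair has empirical residual $O(\eta)$, so the minimizer does too. Residuals are uniformly Lipschitz on $\mathcal K$, so $\|\mathcal Q(\hat h,\hat\gamma)\|=O(\delta+\eta)$. The bound and the inclusions follow. ∎

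A teammate that stays in $\mathcal W$ and keeps $\hat h\ge\epsilon$ after inference therefore satisfies the hidden constraint, even far from the observed states. The margin it gives up tends to zero as the data improve.

## VII. Conclusion

We have shown that a safety filter can generically be inverted from motion alone. For any strongly accessible plant, two tasks reveal the joint level sets of their shared constraints at every regular state with a spare input. For one shared analytic constraint, this local information fixes the whole safe set. The actuation needed thus depends on the number of shared constraints, and not on the number of parameters describing them.

The results have limits. Apart from Remark V.2, they are in continuous time. Extrapolation beyond the observed region relies on analyticity, and the stability constants are not explicit. Input bounds and hard formation constraints must be inactive, or absorbed into a plant that meets our assumptions. Finally, Theorem VI.2 protects a learner only after inference. Until then, a separate safeguard is needed, such as the inflated radius proposed in [1].
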